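# $l_p$-PROGRAMMING WITH RATIONAL EXPONENTS: A CONVERSE TO THE ATTAINMENT THEOREM IN THE PLANE AND A 2-ADIC CLASSIFICATION OF CURVED BOUNDARIES

Claude

*Autonomous unpublished manuscript*

Peterson and Ecker [1] brought convex quadratically constrained quadratic programs and $l_p$-constrained $l_p$-approximation problems into geometric programming [2] by means of one inequality and one primal program. Like a linear program, their program attains every finite infimum and has no duality gap, with no constraint qualification (see Terlaky [3] for proofs). This paper asks how far the unification reaches. Which convex problems can be put *exactly* into their form when auxiliary variables are allowed, and how does the answer depend on the exponents?

All exponents are taken to be rational. For plane sets, and hence for optimal values depending on one parameter, we prove that attainment is the only restriction on a closed convex semialgebraic set. In every dimension we decide which prescribed exponents can produce an algebraic boundary near a nonsingular point of positive curvature. The answer depends only on the largest power of 2 that divides their numerators. For plane bodies with nonsingular algebraic boundary we also remove the curvature hypothesis, for every single exponent except the even integers that are not powers of 2.

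The closest earlier work concerns larger classes of programs. Rational powers can be expressed by second-order cones [4]. Helton and Nie [5] obtained semidefinite representations of smooth, positively curved semialgebraic bodies. Scheiderer obtained second-order cone representations of these bodies [7] and of all closed convex semialgebraic plane sets [6]. Conic programs, however, can have duality gaps and unattained infima. Our results put many of these sets into the smaller class of [1] and show that others cannot be put there. Del Pia and Poskin [8] characterized the sets representable with one convex quadratic constraint and linear constraints.

Up to normalization, the geometric inequality of [1] is a sum of instances of

$$\Delta_p(u,w)=|u|^p-|w|^p-p\,(\operatorname{sgn}w)\,|w|^{p-1}(u-w)\ \ge\ 0,\qquad p>1,$$

in which equality holds only for $u=w$. The associated program can be written as follows.

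PROGRAM A. *Minimize $G_0(z)$ subject to $G_k(z)\le0$, $k=1,\dots,r$, where*

$$G_k(z)=\sum_{i\in[k]}p_i^{-1}|u_i(z)|^{p_i}+v_k(z).$$

Here the index sets $[k]$ are finite, the functions $u_i,v_k$ are affine with real coefficients, and the exponents $p_i>1$ are rational.

We need some terminology. Let $P$ be a finite nonempty set of exponents. A *$P$-shadow* is an affine image of the feasible set of a program A whose exponents lie in $P$. We write *$p$-shadow* when $P=\{p\}$, and *shadow* when $P$ is unspecified. The $P$-shadows include the polyhedra and are closed under intersections and vector sums. A linear objective, minimized subject to finitely many affine images of the variables lying in shadows, is again a program A and inherits its duality theory. An *asymptote* of a plane set is a line that misses the set but has distance zero from it (compare Klee [9]).

The first theorem assumes neither smoothness nor boundedness.

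**THEOREM 1.** *A subset of $E_2$ is a shadow if, and only if, it is closed, convex and semialgebraic and has no asymptote.*

This settles one-parameter sensitivity analysis for program A. Let the constant terms of the $u_i$ and $v_k$ depend affinely on a real parameter. A function with values in $(-\infty,+\infty]$ occurs as the resulting optimal value exactly when its epigraph has the four properties in Theorem 1. The theorem does not extend to $E_3$, for we shall see that a truncated circular cone is not a shadow.

Now let $F$ be an irreducible real polynomial on $E_n$, $n\ge2$, and put

$$X=\{x\in E_n\mid F(x)=0,\ \nabla F(x)\ne0\}.$$

A point of a smooth hypersurface is *curved* if the second fundamental form there is definite. A hypersurface $S$ *bounds* a convex set $K$ if $S\subset K$ and every tangent hyperplane of $S$ supports $K$. An *arc at infinity* is a vector $x(t)$ of convergent real Laurent series that has a pole at $0$ and lies in $X$ for small $t\neq0$. Its *order* is the order of the pole.

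The second theorem holds in every dimension.

**THEOREM 2.** *Let $o$ be a curved point of $X$, and let $e$ be the largest power of 2 dividing the numerators, in lowest terms, of all members of $P$. If $e=1$, some neighborhood of $o$ in $X$ bounds a $P$-shadow. If $e\ge2$, the same is true if, and only if,*

(I) *some neighborhood of $o$ in $X$ bounds the convex hull of $X$, and*

(II) *the order of every arc at infinity is divisible by $e$.*

For example, let $q=c/d>1$ be in lowest terms. The graph of $t^q$ lies on the curve $(s^d,s^c)$. At $t=1$, condition I holds exactly when $c$ is even, and the orders of the arcs are the multiples of $c$. Thus $t^q$ can be expressed near $t=1$ by the exponents $P$ exactly when $e$ divides $c$. The local classes therefore form a strictly decreasing chain indexed by $e=1,2,4,\dots$. Cubes express every curved algebraic boundary locally. Sixth powers express an arc of a parabola, and fourth powers do not.

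The *contact order* at a point of a plane curve is its order of contact with the tangent line. At a curved point, in any dimension, we take it to be 2. Through the contact orders, the odd primes also enter.

**THEOREM 3.** *Let $K\subset E_n$ be a compact convex set with interior whose boundary lies in $X$. Assume either that every boundary point is curved, or that $n=2$ and $p$ is not one of the even integers $6,10,12,\dots$ that are not powers of 2. Then $K$ is a $p$-shadow if, and only if,*

(I) *the numerator of $p$ is odd or $X\subset K$, and*

(II) *every contact order on the boundary of $K$ has the form $2^ip^j$ with integers $i,j\ge0$.*

Thus $x_1^6+x_2^6\le1$ defines a $3$-shadow and a $\frac32$-shadow, but not a $2$-shadow or a $5$-shadow. For odd numerators and curved boundaries the proof needs only a Nash (analytic and semialgebraic) boundary, so it sharpens the theorem of [7] on positively curved bodies.

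The proofs follow. Standard facts of semialgebraic geometry are taken from [10]. Lemma 2 adapts the slack factorizations of Gouveia, Parrilo and Thomas [11]. Related identities, with weights depending on both points, are used in [6] and [7]. Condition II of Theorem 2 is modeled on Becker's criterion for sums of even powers [12], and powers of 2 occur in the error bounds of Wang and Pang [13] for convex quadratic systems.

**LEMMA 1.** *Every nonempty $P$-shadow has the form $\pi(Z)$, where*

$$Z=\{z\mid |u_j(z)|^{p_j}\le v_j(z),\ j=1,\dots,N\},\qquad p_j\in P,$$

*the maps $\pi,u_j,v_j$ are affine, all the inequalities hold strictly at some point, and $\pi$ is proper on $Z$. In particular, shadows are closed.*

PROOF. Extra variables give this form, a linear inequality having $u_j=0$. If one inequality is an equality throughout $Z$, strict convexity makes its $u_j$ and $v_j$ constant on $Z$. We then restrict to the affine hull of $Z$ and delete it.

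If $\pi$ is not proper, it is constant along a recession direction of $Z$. Along that direction each $u_j$ is constant and each $v_j$ is nondecreasing. Deleting the inequalities whose $v_j$ increases does not change the image, and the direction can then be factored out.

These reductions terminate. Averaging then gives a strictly feasible point. ∎

For an oriented Nash hypersurface $S$ and $y\in S$, let $\ell_y$ be the affine function with unit gradient that vanishes on the tangent hyperplane at $y$. When $S$ is curved or bounds a convex set, the gradient points to the convex side. Everything rests on the identity

$$\ell_y(x)=\sum_{j=1}^N\mu_j(y)\,\Delta_{p_j}\big(u_j(x),u_j(y)\big),\qquad x,y\in S,\quad \mu_j\ge0,\quad p_j\in P,\tag{1}$$

where the $u_j$ are now functions on $S$.

**LEMMA 2.** *If (1) holds, $S$ bounds a $P$-shadow. Conversely, if $S$ bounds a $P$-shadow, every nonempty open subset of $S$ contains a nonempty connected open set on which (1) holds with positive Nash functions $\mu_j,u_j$.*

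PROOF. Let $\Lambda$ be the affine hull of the points $\big(x,(u_j(x))_j,(|u_j(x)|^{p_j})_j\big)$, $x\in S$. For fixed $y$, (1) is an affine relation among these coordinates, so it holds on $\Lambda$. Hence $\ell_y\ge0$ on the projection of $\{(x,u,v)\in\Lambda\mid |u_j|^{p_j}\le v_j\text{ for all }j\}$. This projection contains $S$.

Conversely, use Lemma 1. Choose semialgebraically a point $z(y)\in Z$ over $y$, and Kuhn–Tucker multipliers $\mu_j(y)$ for minimizing $\ell_y\circ\pi$ on $Z$. Stationarity and complementarity give

$$\ell_y(\pi z)=\sum\mu_j(y)\big(v_j(z)-\lambda_{j,y}(z)\big),$$

where $\lambda_{j,y}$ is the linearization of $|u_j|^{p_j}$ at $z(y)$. Pass to a connected open set on which all choices are Nash and each $\mu_j(y)$ and $u_j(z(y))$ has constant sign. Put $z=z(x)$. For the indices with $\mu_j>0$ we have $v_j=|u_j|^{p_j}$ at $z(x)$, which gives (1). Finally, drop the vanishing terms and change the signs of the negative $u_j$. ∎

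When all $\mu_j$ are positive, $\ell_y(x)=0$ forces $u_j(x)=u_j(y)$ for all $j$, and hence $\ell_w(x)=\ell_w(y)$ for all $w\in S$. On a circular cone this fails for two points of one ruling, because the normals span $E_3$. This proves the remark after Theorem 1.

For the graph of a function $f$, we may replace the left side of (1) by

$$D_f(x,y)=f(x)-f(y)-\nabla f(y)\cdot(x-y).$$

This expression is additive in $f$ and obeys the chain rule

$$D_{\Phi\circ\psi}(x,y)=D_\Phi(\psi(x),\psi(y))+\sum_i\partial_i\Phi(\psi(y))\,D_{\psi_i}(x,y).\tag{2}$$

To construct identities (1), fix $p=a/b$ in lowest terms and introduce the polynomial

$$Y(\sigma,\tau)=\sigma^a-\tau^a-p\,\tau^{a-b}(\sigma^b-\tau^b).$$

It equals $\Delta_p(\sigma^b,\tau^b)$ for positive arguments, and for all real arguments if $a$ is even. Moreover

$$Y(1+h,1)=\sum_{j=2}^a\frac aj\left[\binom{a-1}{j-1}-\binom{b-1}{j-1}\right]h^j,\tag{3}$$

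and all these coefficients are positive.

Take $o\in S$ as origin, and let $\mathfrak m$ be the ideal of analytic germs on $S$ that vanish at $o$. A power of a space of germs means the span of the corresponding products. For a finite-dimensional space $H\subset\mathfrak m$, put

$$V=\mathbb R+H,\qquad W=H^2+\dots+H^a.$$

Let $C(H)$ be the convex cone generated by the germs $Y(1+h,1)$, $h\in H$. By (3), scaling and polarization, $C(H)$ spans $W$, and its closure contains $h^2$ and $h^a$ for every $h\in H$. Its interior is taken in $W$.

**LEMMA 3.** *Let $g$ be interior to $C(H)$. There is a representation $g=\sum\mu_j^0\,Y(1+h_j,1)$, with $h_j\in H$ and $\mu_j^0>0$, that has the following property. If $U\subset H$ and $H+W=U\oplus W$, then for $g'\in V^a$ near $g$ and $y$ near $o$,*

$$g'=\sum\mu_j\,Y\big(1+h_j,\,1+h_j(y)\big)+u+\text{constant}.\tag{4}$$

*Here $\mu_j>0$ and $u\in U$ depend continuously on $(g',y)$, and $\mu_j=\mu_j^0$ at $(g,o)$.*

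*If $g=\ell_o$, the coordinates $x_i$ lie in $V^a$, and $H\cap\mathfrak m^2\subset W$, then (1) holds near $o$ with $P=\{p\}$.*

PROOF. An interior point is a strictly positive combination of finitely many generators that span $W$. Select a basis of $W$ among them and freeze the coefficients of the others. For $y$ near $o$, the selected germs $Y(1+h_j,1+h_j(y))$, together with $1$ and a basis of $U$, still form a basis of $V^a$. This gives (4).

For the last assertion take $g'=\ell_y$. Every term of (4) other than $u$ has zero differential at $y$, so $du(y)=0$. The map $u\mapsto du(y)$ is injective on $U$ at $y=o$, hence also nearby. So $u=0$, and evaluation at $y$ shows that the constant vanishes. ∎

By the Artin–Mazur theorem [10, Chapter 8], any finite set of Nash germs lies in a finitely generated algebra $A$ of Nash germs such that $A/(A\cap\mathfrak m)^k$ maps isomorphically onto the germs modulo $\mathfrak m^k$, for every $k$. Take generators that vanish at $o$, and let $V$ consist of the polynomials of degree at most $d$ in them. For fixed $i,j\ge1$ and large $d$,

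$$(V\cap\mathfrak m^j)^i=V^i\cap\mathfrak m^{ij}.\tag{5}$$

Indeed, a monomial of degree between $ij$ and $id$ is a product of $i$ monomials of degrees between $j$ and $d$. The polynomials of degree less than $ij$ that lie in $\mathfrak m^{ij}$ form a fixed finite-dimensional space. Each of them is a combination of monomials of degree at least $ij$, and these have degree at most $id$ once $d$ is large.

**LEMMA 4.** *If $a$ is odd, (1) holds with $P=\{p\}$ near every curved point of a Nash hypersurface.*

PROOF. Let $A$ contain the coordinates, take $d$ large, and put $H=V\cap\mathfrak m$. By (5), $H\cap\mathfrak m^2\subset H^2$. Since $a$ is odd, the closure of $C(H)$ contains $\pm h^a$ for $h\in H$, hence the whole space $H^a=V^a\cap\mathfrak m^a$.

By the Morse lemma and truncation, every member of $W$ with positive definite Hessian at $o$ is congruent modulo $\mathfrak m^a$ to a sum of squares from $H$. These members therefore form an open subset of the closure of the convex cone $C(H)$, and so lie in its interior. One of them is $\ell_o$. Apply Lemma 3. ∎

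Singular points and unbounded branches require a homogeneous version of this lemma.

**LEMMA 5.** *Let $a$ and $b$ be odd, let $\Psi(s)=1+s^2+O(s^3)$ be a Nash germ, and put $\Phi(\xi)=\xi_0^p\,\Psi(\xi_1/\xi_0)$. Then the graph of $\Phi$ over some cone $|\xi_1|<\delta\xi_0$ satisfies (1) with $P=\{p\}$.*

PROOF. Let $A$ contain $s$ and $\Psi$, and take $V$ and $H=V\cap\mathfrak m$ as above, with $d$ large. We claim that $(\Psi,0)$ is interior to the cone generated by the pairs

$$\big((1+h)^a,(1+h)^b\big),\quad h\in H,\qquad\text{in}\quad V^a\oplus\big(V^b/\operatorname{span}(1,s)\big).$$

Otherwise there are linear functionals $L,L'$, not both zero, with $L'(1)=L'(s)=0$, $L(\Psi)\le0$, and

$$L\big((1+h)^a\big)+L'\big((1+h)^b\big)\ge0,\qquad h\in H.$$

Replace $h$ by $th$. Since $a$ is odd, $L(h^a)=0$, so by (5) $L$ vanishes on $V^a\cap\mathfrak m^a$. For $h\in H\cap\mathfrak m^a$ the first term is now constant. Since $b$ is odd, the same argument shows that $L'$ vanishes on $V^b\cap\mathfrak m^{ab}$. Both functionals thus depend only on finite jets. Substituting $1+w=(1+h)^b$, we get

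$$L\big((1+w)^p\big)+L'(w)\ge0\qquad\text{for all }w\in\mathfrak m.$$

Let $j$ be the largest index for which $L(s^j)$ and $L'(s^j)$ are not both zero. If $j\ge2$, the choice $w=ts^j$ gives $pL(s^j)+L'(s^j)=0$, so $L(s^j)\neq0$. If $j\ge3$, the choice $w=cs+ts^{j-1}$ gives a nonnegative affine function of $t$. Its slope is a constant plus $p(p-1)cL(s^j)$, which cannot vanish for every $c$. Hence $j\le2$.

The choice $w=cs$ now gives $L(1)+pcL(s)+\binom p2c^2L(s^2)\ge0$ for all $c$. Together with $L(\Psi)=L(1)+L(s^2)\le0$, this forces $L=0$, and then $L'=0$. The claim follows.

So $(\Psi,0)$ is a strictly positive combination of finitely many spanning generators, and it remains one when they are slightly perturbed. We obtain germs $\sigma_j=1+h_j$ and, for every small $s'$, numbers $\mu_j(s')>0$ with

$$\sum\mu_j(s')\sigma_j^a=\Psi,\qquad \sum\mu_j(s')\,\sigma_j(s')^{a-b}\sigma_j^b\in\operatorname{span}(1,s).$$

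Put $u_j(\xi)=\xi_0\,\sigma_j(\xi_1/\xi_0)^b$ and $s'=\xi_1'/\xi_0'$. Then $\sum\mu_j(s')\Delta_p(u_j(\xi),u_j(\xi'))$ differs from $\Phi(\xi)$ by an affine function of $\xi$. It vanishes with its gradient at $\xi'$, so it equals $D_\Phi(\xi,\xi')$. ∎

PROOF OF THEOREM 1. A shadow is convex and semialgebraic. By Lemma 1, it and its linear images are closed, so it has no asymptote.

Conversely, let $K$ have the stated properties. We may assume that $K$ is not a polyhedron, so it has interior. Its boundary consists of finitely many points, segments, rays and open curved Nash arcs.

We first examine the ends of a curved arc. At a finite end, suitable affine coordinates make the arc a graph

$$f(x)=2x^m(1+o(1)),\qquad x\to0^+,$$

with $m>1$ rational. At an infinite end, take the limiting direction as vertical and write the arc as $(x(t),t)$, with $t\to\infty$, $x$ increasing and $x(t)=o(t)$. Suppose $x(t)$ had a finite limit $x_\infty$. Then $x(t)$ would be concave, and $K$ would lie to the left of the arc. The vertical direction is a recession direction of $K$, so $K$ would contain no point with $x=x_\infty$. That line would be an asymptote. Hence $x(t)\to\infty$, and the arc is again a graph of the displayed form, now as $x\to\infty$.

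Put $s=x^{\pm1/N}$, with the sign that makes $s\to0$. By Puiseux's theorem, for suitable arbitrarily large $N$, the quotient $f/x^m=2+O(s^3)$ is a Nash germ in $s$. Fix $p=a/b$ with $a,b$ odd and $1<p<m$. Take $N>2$ so large that $m/p-1/N>1$.

Define $r>1$ by $(m-1)/(r-1)=1\pm2/N$, and for $\kappa>0$ put

$$f_1(x)=\min_{x'+x''=x}\big(|x'|^m+\kappa|x''|^r\big).$$

At the minimum both summands have derivative $f_1'(x)$. Therefore

$$D_{f_1}(x,y)=\Delta_m(x',y')+\kappa\Delta_r(x'',y''),$$

which has the form (1). The minimizers satisfy $x''=cx's_1^2$, where $s_1=(x')^{\pm1/N}$ and $c>0$ can be prescribed by the choice of $\kappa$. Consequently

$$s=s_1(1+cs_1^2)^{\pm1/N},\qquad \frac{f_1}{x^m}=\frac{1+(m/r)cs_1^2}{(1+cs_1^2)^m}.$$

Choose $c$ with $m(1-1/r)c=1$. Then $f_1/x^m=1-s^2+O(s^3)$ is a Nash germ in $s$, and

$$f-f_1=x^m\Psi(s)=\Phi\big(x^{m/p},\,x^{m/p\pm1/N}\big),$$

with $\Psi$ and $\Phi$ as in Lemma 5. Both inner exponents exceed 1. Both partial derivatives of $\Phi$, namely $\xi_0^{p-1}(p\Psi-s\Psi')$ and $\xi_0^{p-1}\Psi'$, are positive for small $s>0$. By Lemma 5 and (2), the graph of $f$ satisfies (1) on a whole end of the arc.

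Lemma 4 covers the compact remainder of the arc. Thus the curved arcs are covered by finitely many open subarcs $\Gamma$, each bounding a shadow $K_\Gamma$ and turning through an angle less than $\pi$.

Let $C_\Gamma$ be the polyhedral cone dual to the inner normals along $\Gamma$. Then $\Gamma$ also bounds the shadow $K_\Gamma+C_\Gamma$. A nonzero linear function bounded below on this shadow is a positive multiple of a normal along $\Gamma$, or of a limiting normal at an end. At an infinite end the limiting normal is $-x$, which is unbounded below on $\Gamma$. In the other cases the minimum of the function over $K$ is attained in the closure of $\Gamma$. Since shadows are closed, separation gives $K\subset K_\Gamma+C_\Gamma$.

Intersect these shadows with the half-planes belonging to the segments and rays. The result is a shadow that contains $K$ and has all but finitely many points of $\partial K$ on its own boundary. It therefore equals $K$. ∎

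PROOF OF THEOREM 2. Lemma 4 settles the case $e=1$, so let $e\ge2$. Condition I implies

$$c\min(|x|^2,|x|)\le\ell_o(x)\le c^{-1}\min(|x|^2,|x|),\qquad x\in X,\tag{6}$$

for some $c>0$. Indeed, near $o$ the convex hull of $X$ lies on the convex side of $X$, so $\ell_o\ge c|x|^2$ there. Convexity gives the linear lower bound farther away. The upper bound is immediate.

*Necessity.* Take an open set on which Lemma 2 gives (1). Write $p_j=a_j/b_j$ and $\sigma_j=u_j^{1/b_j}$, and let $Y_j$ be the polynomial $Y$ for $p_j$. For each $y$ in this set,

$$\ell_y=\sum\mu_j(y)\,Y_j\big(\sigma_j,\sigma_j(y)\big)\tag{7}$$

holds in the finite extension of the function field $\mathbb R(X)$ generated by the $\sigma_j$. Choose a primitive element $\theta$ that is a real linear combination of the $\sigma_j$. Let $M(x,\cdot)$ be its monic minimal polynomial, and write each $\sigma_j$ as a polynomial in $\theta$. Choose a polynomial $R$, not divisible by $F$, off whose zeros all these coefficients are regular and $M$ has simple roots. Wherever $R(x)\neq0$, any root of $M(x,\cdot)$ may be substituted for $\theta$ in (7).

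Take $x=y$ with $R(y)\ne0$, and substitute a real root. The left side is zero and every $a_j$ is even, so each $\sigma_j$ must take the value $\sigma_j(y)$. The root is therefore $\theta(y)$. Thus $M(y,\cdot)$ has exactly one real root, and **the degree of $M$ is odd**.

It follows that $M(x,\cdot)$ has a real root at every $x\in X$ with $R(x)\ne0$. There (7) gives $\ell_y(x)\ge0$, and by density $\ell_y\ge0$ on $X$. Such points $y$ are dense near $o$, which proves I.

Now let $x(t)$ be an arc at infinity, and suppose that $\partial F/\partial x_n$ is not identically zero on it. Add $c_it^L$ to $x_i(t)$ for $i<n$, with $L$ large, and correct $x_n(t)$ by Hensel's lemma. The polar part is unchanged. For generic $c_i$, the resultant of $F$ and $R$ in $x_n$ does not vanish on the new arc, so $R(x(t))\ne0$.

The polynomial $M(x(t),\cdot)$ has an irreducible factor of odd degree $d$ over $\mathbb R((t))$, hence a root in $\mathbb R((t^{1/d}))$. Substitute this root in (7). The terms with poles have positive leading coefficients, so the right side has a pole of order $a_jk/d$ for some $j$ and some integer $k$. By (6) at $y$, this is the order of the arc. Since $e$ divides $a_j$ and $d$ is odd, II follows.

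*Sufficiency.* Choose $p=a/b\in P$ with $a/e$ odd. We first convert II into a function with the right growth.

By Hironaka's theorem [14], the projective closure of $F=0$ has a nonsingular projective model over $\mathbb R$, unchanged over the nonsingular affine part, in which the divisor at infinity has simple normal crossings. Near a real point of this divisor, $|x|$ is comparable to $\prod|t_i|^{-m_i}$, where the rational functions $t_i$ are local equations of components and belong to a coordinate system. The components miss $o$, so the $t_i$ can be taken regular and nonzero at $o$.

Consider arcs whose coordinates in this system are $c_it^{n_i}$, with $n_i\in\{1,2\}$ and generic $c_i$. Their orders are $\sum m_in_i$, so II shows that $e$ divides every $m_i$. Hence $g=\prod t_i^{-m_i/e}$ is rational, and $g^e$ is locally comparable to $|x|$. The function

$$\tilde g=\frac{g}{1+g^e/(1+\ell_o)}$$

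has the same property and satisfies $\tilde g^e\le1+\ell_o$ on $X$ wherever it is defined. Finitely many such neighborhoods cover the real points at infinity. Using their functions $\tilde g$, put

$$\rho=\Big(1+\sum\tilde g^2\Big)^{e/a}.$$

If $X$ is bounded, put $\rho=1$.

Let $\mathcal O$ be the local ring, at the nonsingular point $(o,\rho(o))$, of the variety obtained by adjoining $\rho$. We regard its members as germs at $o$. Because $a/e$ is odd, the real points of a suitable Zariski neighborhood are just points $(x,\rho(x))$ with $x\in X$. We say that a relation holds *everywhere* if it holds at all real points of some Zariski neighborhood, and we write $\asymp$ for comparability everywhere up to positive constants. Thus $\rho\ge1$ and $\rho^{a/2}\asymp1+|x|$. Let $B$ be the ring of everywhere bounded members of $\mathcal O$. We need three facts.

(a) *An everywhere positive $f\in\mathcal O$ is a sum of squares in $\mathcal O$.* The Positivstellensatz [10, Chapter 4] gives sums of squares $s,s'$ with $sf=1+s'$. Then $s$ is a unit and $f=s(1+s')/s^2$.

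(b) *Every finite subset of $B$ lies in the span of the components of a vector $\nu$ over $B$ with $|\nu|^2=1$.* Apply (a) to a large constant minus the sum of the squares of the given elements.

(c) *If $f\asymp1$, then $f$ is a sum of $a$th powers in $B$.* By (a), write $f-c=|v|^2$ and $c'-f=|v'|^2$ with $0<c<c'$. Then $f$ is a positive definite quadratic form in the unit vector $\nu=(v,v')/\sqrt{c'-c}$. By Reznick's theorem [15], such a form multiplied by $|\nu|^{2r}$ is a sum of $(2r+2)$th powers of linear forms for all large $r$. Take $2r+2$ divisible by $a$.

Fix $k\ge1$, with $k=1$ unless $n=2$. Values $k>1$ will serve in Theorem 3. Put

$$\omega=\frac{|x|^2}{1+|x|^2},\qquad \eta=\left(\frac{(x,|x|^2)}{1+|x|^2}\right)^{\otimes k},\qquad T=\rho\,\omega^k.$$

Then $|\eta|^2=\omega^k$. By (a), write $\rho=|v|^2$, and put $\zeta=v\otimes\eta$, so that $|\zeta|^2=T$. The components of $\eta$, and those of $\zeta$, generate the ideal $\mathcal O\cap\mathfrak m^k$.

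**LEMMA 6.** *Let $g\in\mathcal O$ satisfy $g\asymp T+T^{a/2}$, and let finitely many $\beta\in B\cap\mathfrak m^k$ be given. There is a finite-dimensional space $H\subset\sum\zeta_iB$, containing all $\zeta_i$, $\beta$ and $\beta\zeta_i$, such that $H\cap\mathfrak m^{2k}\subset H^2$ and $g$ is interior to $C(H)$.*

PROOF. Let $J(T)$ be the expectation of $Y(1+\gamma\sqrt T,1)$ for a standard normal variable $\gamma$. By (3), it is a polynomial in $T$ comparable to $T+T^{a/2}$. For small $\varepsilon>0$ we have $g_0=g-\varepsilon J(T)\asymp T+T^{a/2}$. For small $\delta>0$,

$$g=\varepsilon J(T)+g_1T^{a/2}+g_2,\qquad g_1=\frac{\delta+g_0}{1+T^{a/2}}\asymp1,\qquad g_2=\frac{g_0-\delta T^{a/2}}{1+T^{a/2}}\asymp\omega^k.\tag{8}$$

By (c), $g_1=\sum\alpha_i^a$ with $\alpha_i\in B$.

For small $c>0$, the term of degree $2k$ of $g_2-c|\eta|^2$ at $o$ is nonnegative. It is a sum of squares, since $k=1$ or $X$ is a curve. Hence $g_2=\eta^tQ\eta$ for a symmetric matrix $Q$ over $\mathcal O$ with $Q(o)$ positive definite. Put $\lambda=c'(1+\sum Q_{ij}^2)$. Then

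$$(1+\lambda|\eta|^2)\,g_2=\eta^t(Q+\lambda g_2I)\,\eta.$$

Away from $o$ the function $g_2$ has a positive lower bound, so for large $c'$ the last matrix is everywhere positive definite. Gaussian elimination and (a) now give $g_2=\sum h_i^2$ with $h_i\in B\cap\mathfrak m^k$.

Next, $B\cap\mathfrak m^k=\sum\zeta_iB$. Indeed, let $f=\sum\zeta_if_i$ be bounded, with $f_i\in\mathcal O$, and put $\lambda'=1+\sum f_i^2$. Then

$$f=\sum\zeta_i\,\frac{f_i+\lambda' f\zeta_i}{1+\lambda' T}.$$

The new coefficients are bounded near $o$ by continuity, and elsewhere because $T$ has a positive lower bound there.

Let $A_0$ be the algebra generated by $1/(1+f^2)$ and $f/(1+f^2)$ for $f=x_1,\dots,x_n,\rho$. Its localization at $o$ is $\mathcal O$. Express finitely many generators of the ideal $A_0\cap\mathfrak m^k$ as members of $\sum\zeta_iB$. By (b), choose a unit vector $\nu$ whose span contains the coefficients so obtained, the generators of $A_0$, and all of $1,\alpha_i,h_i,\beta$. Put $A=\mathbb R[\nu]$ and $\mathcal M=\sum\zeta_iA$. Then $A_0\cap\mathfrak m^k\subset\mathcal M$.

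Any finite subset of $\mathcal O$ has a common denominator $q\in A_0$ with $q(o)=1$. Replacing $q$ by $1-(1-q)^k$, we may assume that $1-q\in\mathcal M$. The identity $f=qf+(1-q)f$ then gives

$$A\cap\mathfrak m^k=\mathcal M,\qquad \mathcal M\cap\mathfrak m^{2k}\subset\mathcal M^2.\tag{9}$$

For the first relation, take $q$ to be a denominator of $f$. For the second, take it to be a denominator of the coefficients in $f=\sum f_{ij}\zeta_i\zeta_j$.

Let $H_d$ be spanned by the products of the $\zeta_i$ with polynomials of degree at most $d$ in $\nu$. These spaces exhaust $\mathcal M$. For large $d$, the space $H=H_d$ contains the required elements, all $h_i$ and $\alpha_i\zeta_j$, and all monomials of degree $k$ in $\nu-\nu(o)$. The last property gives $H\subset H_k+H^2$. By (9), the fixed finite-dimensional space $H_k\cap\mathfrak m^{2k}$ lies in $H^2$ for large $d$. Thus $H\cap\mathfrak m^{2k}\subset H^2$.

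The components of $\hat\zeta=\zeta\otimes\nu^{\otimes d}$ span $H$, and $|\hat\zeta|^2=T$. So $J(T)$ is the expectation of $Y(1+\gamma\cdot\hat\zeta,1)$ for a standard normal vector $\gamma$. A linear functional that is nonnegative on $C(H)$ and zero at $J(T)$ must vanish on every generator. Hence $J(T)$ is interior to $C(H)$.

The other two terms of (8) lie in the closure of $C(H)$. For $g_2=\sum h_i^2$ this is clear, and each $\alpha_i^aT^{a/2}$ is a positive multiple of the expectation of $(\gamma\cdot\alpha_i\zeta)^a$. Therefore $g$ is interior. ∎

To finish the proof of Theorem 2, take $k=1$ and $g=\ell_o$, as (6) permits. Prescribe the bounded functions $\beta_i=x_i/(1+T)^{a/2}$. Then

$$x_i=\Big(\beta_i+\sum_j(\beta_i\zeta_j)\zeta_j\Big)\big(1+|\zeta|^2\big)^{a/2-1}\in V^a.$$

Lemmas 3 and 2 complete the proof. ∎

PROOF OF THEOREM 3. Under either hypothesis, $K$ is strictly convex and curved points are dense in $\partial K$.

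*Necessity.* If the numerator is even, Theorem 2 puts $X$ in the tangent half-spaces at all curved boundary points, hence in $K$. This is I.

For II, let $n=2$, and let the boundary near the origin be a graph $x_2\sim cx_1^m$, $c>0$. Write $K=\pi(Z)$ as in Lemma 1. Then $Z$ is compact, and we take a point of $Z$ over $0$ as origin. Add the linear constraints of a small box about this point. The truncated set contains $\varepsilon Z$ for some $\varepsilon>0$.

After linearizations are subtracted, each constraint reads $\varphi_j(u_j)\le v_j$, with $u_j$ linear and $v_j$ affine and nonzero. The function $\varphi_j$ is either $|u|^p$ or analytic with a nondegenerate minimum $0$ at $0$. Put $r_j=p$ or $r_j=2$ accordingly. In the box, $\varphi_j(u/2)\le\vartheta\varphi_j(u)$ for some $\vartheta<1/2$.

Let $Z_\tau$ be the part of the truncated set where $x_2\le\tau$. For a nonzero affine function $g$, the maximum of $|g|$ on $Z_\tau$ is semialgebraic in $\tau$, so it is of exact order $\tau^{w(g)}$ as $\tau\to0$. Convexity gives $0\le w(g)\le1$. Also

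$$w(x_1)=1/m,\qquad w(x_2)=1,\qquad r_jw(u_j)\ge w(v_j)\ \text{ if }u_j\ne0.$$

The sets $\{w\ge\alpha\}$ form a flag of subspaces of linear functions. We may therefore choose coordinates with $w(\sum c_iz_i)=\min\{w(z_i)\mid c_i\neq0\}$.

We claim that for every value $\alpha=w(z_i)$ in $(0,1)$ there is a $j$ with $w(u_j)=\alpha$ and $w(v_j)=r_j\alpha$. Suppose not. Average points of $Z_\tau$ that maximize the various $v_j$, and halve the result. If necessary, average once more with a point that maximizes $|z_i|$. This gives $z\in Z_\tau$ with

$$|z_i|\ge c\tau^\alpha,\qquad v_j-\varphi_j(u_j)\ge c\tau^{w(v_j)}\quad\text{for all }j,$$

where $c>0$ is independent of $\tau$.

Multiply all coordinates of value $\alpha$ by a constant $L>1$. An affine function $g$ is unchanged if $w(g)>\alpha$, changes by $o(\tau^{w(g)})$ if $w(g)<\alpha$, and becomes $Lg+o(\tau^\alpha)$ if $w(g)=\alpha$. So $v_j$ decreases by at most $o(\tau^{w(v_j)})$. The term $\varphi_j(u_j)$ also changes by $o(\tau^{w(v_j)})$; when $w(u_j)=\alpha$, this uses our supposition. For small $\tau$ the new point thus lies in $Z_\tau$ and has $|z_i|\ge Lc\tau^\alpha$. As $L$ is arbitrary, this contradicts the definition of $\alpha$.

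Starting at $1/m$ and applying the claim repeatedly, we must reach $1$. So $m$ is a product of numbers $r_j$, which is II.

*Sufficiency.* It is enough to show that each $o\in\partial K$ has an open neighborhood $S$ in $\partial K$ that bounds a $p$-shadow $K_o$. Indeed, enclose the compact set $\partial K\setminus S$ in a polytope $Q$ on which $\ell_o>0$, and add to $K_o$ the cone generated by $Q-o$. The sum contains $K$ and is still bounded by a smaller neighborhood of $o$. Finitely many such sums intersect in $K$.

Theorem 2 handles the curved points. So let $n=2$, and let $o$ have contact order $m$, necessarily even. Write the boundary as $x_2=f(x_1)$, with $\ell_o=x_2$.

Suppose $a$ is odd. Then $m=2^ip^j$ with $i\ge1$. The function $\psi=f^{2/m}$ is Nash, nonnegative and curved at $0$, and $f$ arises from it by repeated squaring and raising to the power $p$. Lemma 4 gives (1) for $\psi$ and for the square function. Then (2) gives (1) for $f$.

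Suppose $a$ is even. By hypothesis, $p$ is a power of 2 or has an odd denominator greater than 1. In either case the integer $m$ is a power of 2. Since $X\subset K$, we may use Lemma 6 with $\rho=1$, and strict convexity gives $x_2\asymp\omega^{m/2}$. We prove the following statement by induction on $k=1,2,4,\dots$.

*Let $g_y$ depend continuously on $y$ within a finite-dimensional subspace of $B\cap\mathfrak m^{2k}$, and let $g_o\asymp\omega^k$. Then there are finitely many $h_j\in\mathfrak m$ such that, for $y$ near $o$, $g_y$ is an affine function of $x_1$ plus a nonnegative combination of the germs $Y(1+h_j,1+h_j(y))$.*

Apply Lemma 6 to $g_o$. Prescribe a basis of the given subspace, the function $\omega^k$, and also $x_1$ if $k=1$. Then $g_y$ and $\omega^k$ lie in $W$. If $k=1$, Lemma 3 with $U=\mathbb Rx_1$ gives the statement.

If $k>1$, take $h_j,\mu_j^0$ from Lemma 3, and write $h_j=c_jx_1^k+\cdots$. Since $g_o$ vanishes to order exactly $2k$, we have $\sum\mu_j^0c_j^2>0$. As $k$ is even, for a large constant $L$,

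$$\hat u=a(a-b)\sum\mu_j^0c_jh_j+L\omega^k\ \asymp\ \omega^{k/2}.$$

This germ lies in $H$ but not in $W$, so we may choose $U$ to contain it. Let $\Pi$ be the projection of $V^a$ onto $U$ along $\mathbb R+W$. Take $g'=g_y$ in (4) and apply $\Pi$. The remainder $u=u_y$ is then found to be

$$u_y=a\sum\mu_j\big((1+h_j(y))^{a-b}-1\big)\,\Pi h_j.$$

Hence $u_y/y_1^k$ extends continuously to $y=o$, with value $\Pi\hat u=\hat u$. The induction hypothesis applies to this family. Since $y_1^k\ge0$, substitution in (4) completes the induction.

Finally take $k=m/2$ and $g_y=x_2$. The resulting combination of the germs $Y$ equals $x_2$ minus an affine function of $x_1$, and it vanishes with its differential at $y$. It is therefore a positive multiple of $\ell_y$. This is (1), and Lemma 2 applies. ∎

The arguments give no bound on the number of auxiliary variables. They leave open the case of irrational exponents, the classification at noncurved points in dimensions above two, and the converse in Theorem 3 at noncurved points for $p=6,10,12,\dots$.
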